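\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{E}
\newcommand{\h}{\widehat}
\newcommand{\tl}{\widetilde}
\newcommand{\sbeta}{\hat{\beta}}
\newcommand{\e}{\epsilon}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Stability Bound\\ for Stationary
$\varphi$-mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly stable learning algorithm generalizes even when its training
points are weakly dependent. Mohri and Rostamizadeh derived this for
stationary $\varphi$-mixing sequences from a concentration inequality
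for dependent variables, which itself rests on a linear programming
inequality or on a maximal coupling.

This paper gives a direct proof that needs neither. Overwriting the
training points one at a time turns the generalization gap into a
telescoping sum. The definition of $\varphi$-mixing controls each term,
and the Azuma--Hoeffding inequality concludes. The proof is valid on any
measurable space and gives a sharper bound.

We also show that the original statement needs a correction when the
test point closely follows the sample. Our bound covers every position
of the test point, with a correction term that cannot be reduced.
\end{abstract}

\section{Introduction}

Stability bounds control the generalization error of an algorithm by its
sensitivity to a single training point. For i.i.d.\ samples, the
argument of \citet{be} is short: the gap between true and empirical
error has a small mean, and it is concentrated by McDiarmid's
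inequality. The main theorem of \citet{mr}, their General Non-i.i.d.\
Stability Bound, extends this result to stationary $\varphi$-mixing
sequences.

That extension imports two tools. The mean is bounded with the
independent block lemma of \citet{yu}. Concentration comes from the
inequality of \citet{kr}, and most of the work lies there. It was first
proved through a linear programming inequality on finite alphabets,
followed by an approximation argument. \citet{k06} shortened the linear
programming step to two inductions. \citet{krag} obtained the inequality
on Polish spaces from the maximal coupling of \citet{goldstein};
couplings had been used for related bounds by \citet{samson} and
\citet{cckr}. \citet{mw} give another extension to uncountable spaces.
Sharper stability bounds were proved by \citet{fu}, but under the
stronger assumption of $\psi$-mixing.

This paper proves the stability bound from the definition of
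$\varphi$-mixing and the Azuma--Hoeffding inequality. The concentration
inequality for dependent variables is replaced by one identity,
Equation~\eqref{eq:telescope}. We use no coupling, no discretization and
no regular conditional distribution. The block length also disappears
from the exponent, which improves the rate for algebraic mixing.

Several ideas are borrowed. Our bound on the mean follows \citet{mr} in
discarding the neighbors of a point. Centering a martingale step by
means of an independent future is the approach of \citet{rio}.
Telescoping against a fixed reference point was used by \citet{cg} for
dynamical systems. What we add is the observation that, for a stable
algorithm, the telescoping can be arranged so that the definition of
$\varphi$ applies term by term and gives the required constants.

One qualification is necessary. \citet{mr} allow the test point to
depend on the sample and put no condition on its distance $d$ from the
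sample. We prove their inequality exactly as stated, for every block
length $b$, when the test point is independent or $d \geq b$. For fixed
$d$ and large $b$ the inequality is false
(Proposition~\ref{prop:example}). In that range we prove it with an
additional term $M\varphi(d)$, where $M$ bounds the cost, and we show
that this term is optimal. Their separate result for $\beta$-mixing
sequences is not considered here.

Section~\ref{sec:prelim} fixes the definitions and the learning
scenarios. Section~\ref{sec:bounds} contains the proof, an application
to algebraic mixing, and the counterexample.

\section{Preliminaries}
\label{sec:prelim}

We recall the mixing coefficient, restate its definition in terms of
functions, and then define the errors to be compared. Throughout,
$[i,j]$ is the set of integers from $i$ to $j$, empty if $j<i$.

\subsection{Non-i.i.d.\ Definitions}

Let $\bZ = (Z_t)_{t \in \mathbb{Z}}$ take values in a measurable space
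$X \times Y$. We assume that $\bZ$ is \emph{stationary}, meaning that
its law is invariant under time shifts. We write $\sigma_i^j$ for the
$\sigma$-algebra generated by $(Z_t)_{i \leq t \leq j}$.

\begin{definition}
For an integer $k \geq 1$, let
\begin{equation}
\label{eq:phi}
\varphi(k) = \sup \bigl\{ |\Pr[A \mid B] - \Pr[A]| \colon
n \in \mathbb{Z},\ A \in \sigma_{n+k}^{\infty},\
B \in \sigma_{-\infty}^{n},\ \Pr[B] > 0 \bigr\}.
\end{equation}
The sequence is \emph{$\varphi$-mixing} if $\varphi(k) \to 0$.
\end{definition}

The function $\varphi$ is non-increasing. We set $\varphi(\infty) = 0$
and $\Delta_m = 1 + 2\sum_{k=1}^m \varphi(k)$. Mixing will be used only
through the following standard fact, which passes from events to
functions.

\begin{lemma}
\label{lem:mix}
Let $U$ be $\sigma_{-\infty}^n$-measurable and let $V$ be
$\sigma_{n+k}^\infty$-measurable. Let $F$ be a measurable function with
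values in an interval of length $L$, and put
$\bar F(u) = \E[F(u,V)]$. Then, almost surely,
\begin{equation*}
\bigl| \E[F(U,V) \mid U] - \bar F(U) \bigr| \leq L \varphi(k).
\end{equation*}
In particular, replacing $V$ by an independent copy changes
$\E[F(U,V)]$ by at most $L\varphi(k)$.
\end{lemma}

\begin{proof}
We may assume $0 \leq F \leq 1$ and $L=1$. The claim is then that, for
all $B \in \sigma(U)$,
\begin{equation*}
\bigl| \E[ 1_B \, (F(U,V) - \bar F(U)) ] \bigr| \leq \varphi(k) \Pr[B].
\end{equation*}
If $F$ is the indicator of a rectangle $C \times C'$, the left side is
at most $\varphi(k) \Pr[B \cap \{U \in C\}]$ by~\eqref{eq:phi}. A finite
union of rectangles can be written with disjoint first factors $C$, so
the claim for its indicator follows by summation. The monotone class
theorem extends it to all measurable indicators, and
$F = \int_0^1 1_{\{F > t\}} \, dt$ gives the general case.
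\end{proof}

\subsection{Learning Scenarios}

An algorithm maps the sample $S = (Z_1, \ldots, Z_m)$ to a hypothesis
$h_S$. The cost $c(h,z)$ of a hypothesis $h$ at a labeled point $z$
satisfies $0 \leq c \leq M$ for some $M>0$, and
$(s,z) \mapsto c(h_s,z)$ is measurable. Let $\tl Z$ be a copy of $Z_1$
independent of $\bZ$. The empirical error and the error on an
independent test point are
\begin{equation*}
\h R(h) = \frac1m \sum_{i=1}^m c(h,Z_i),
\qquad
\tl R(h) = \E_{\tl Z}[c(h,\tl Z)].
\end{equation*}
If the test point is drawn from the same sequence, $d \geq 1$ steps
after the sample, the generalization error is
\begin{equation*}
R_d(h_S) = \E[c(h_S,Z_{m+d}) \mid S].
\end{equation*}
This is the error $\E_z[c(h_S,z) \mid S]$ of \citet{mr} with the
position of $z$ made explicit, as in the path-dependent error of
\citet{km}. We include the independent scenario by writing
$R_\infty = \tl R$. Lemma~\ref{lem:mix} with $U = S$ and $V = Z_{m+d}$
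gives, almost surely,
\begin{equation}
\label{eq:test}
|R_d(h_S) - \tl R(h_S)| \leq M \varphi(d).
\end{equation}
It therefore suffices to study
\begin{equation*}
\Phi = \tl R(h_S) - \h R(h_S).
\end{equation*}

\section{$\varphi$-Mixing Generalization Bounds and Applications}
\label{sec:bounds}

We first bound the martingale steps of $\Phi$, then its mean, and then
combine the two. In this section the algorithm is assumed to be stable
in the following sense.

\begin{definition}
An algorithm is \emph{$\sbeta$-stable} if
$|c(h_s,z) - c(h_{s'},z)| \leq \sbeta$ for every point $z$ and all
samples $s, s' \in (X \times Y)^m$ that differ in one position.
\end{definition}

Both bounds use the same operation. Fix any point $z_* \in X \times Y$.
For $I \subseteq [1,m]$, let $h_I$ be the hypothesis returned when the
points of $S$ with index in $I$ are overwritten by $z_*$. Thus
$h_\emptyset = h_S$, the hypothesis $h_I$ depends only on the points
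outside $I$, and adding one index to $I$ changes its cost at any point
by at most $\sbeta$.

\subsection{Bound on Martingale Steps}

Let $\cF_i = \sigma(Z_1, \ldots, Z_i)$, with $\cF_0$ trivial, and let
$L = 4\sbeta + M/m$.

\begin{lemma}
\label{lem:step}
For each $i \in [1,m]$ there is an $\cF_{i-1}$-measurable variable $G_i$
such that, almost surely,
\begin{equation*}
\bigl| \E[\Phi \mid \cF_i] - G_i \bigr| \leq L \Delta_m / 2.
\end{equation*}
\end{lemma}

\begin{proof}
Define the gap with the points in $I$ left out,
\begin{equation*}
\Phi_I = \tl R(h_I) - \frac1m \sum_{t \in [1,m] \setminus I} c(h_I,Z_t).
\end{equation*}
It depends only on the points outside $I$, and $\Phi_\emptyset = \Phi$.
Adding an index $j$ to $I$ drops one term of the sum and changes every
other cost by at most $\sbeta$. Hence, for every value of the sample,
\begin{equation}
\label{eq:range}
-2\sbeta - M/m \;\leq\; \Phi_I - \Phi_{I \cup \{j\}} \;\leq\; 2\sbeta,
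\end{equation}
an interval of length $L$. Now leave out $Z_i, Z_{i+1}, \ldots, Z_m$ in
this order:
\begin{equation}
\label{eq:telescope}
\Phi = \Phi_{[i,m]} + \sum_{j=i}^m D_j,
\qquad
D_j = \Phi_{[i,j-1]} - \Phi_{[i,j]}.
\end{equation}
The term $\Phi_{[i,m]}$ is $\cF_{i-1}$-measurable. The term $D_i$ is
within $L/2$ of the constant $-M/(2m)$, by~\eqref{eq:range}. For
$j > i$, the term $D_j$ is a function of $Z_1, \ldots, Z_{i-1}$ and
$Z_j, \ldots, Z_m$ only. Lemma~\ref{lem:mix} with
$U = (Z_1, \ldots, Z_i)$ and $V = (Z_j, \ldots, Z_m)$ gives
\begin{equation*}
\bigl| \E[D_j \mid \cF_i] - \bar D_j \bigr| \leq L \varphi(j-i),
\end{equation*}
where $\bar D_j$ is $D_j$ integrated against the unconditional law of
$V$. Since $D_j$ does not involve $Z_i$, the variable $\bar D_j$ is
$\cF_{i-1}$-measurable. Adding these estimates proves the lemma with
$G_i = \Phi_{[i,m]} - M/(2m) + \sum_{j>i} \bar D_j$.
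\end{proof}

\subsection{Bound on Expectation}

To compare a training point with an independent one, we overwrite its
neighbors.

\begin{lemma}
\label{lem:mean}
For every integer $b \geq 0$,
\begin{equation*}
|\E[\Phi]| \leq (4b+1)\sbeta + 3M\varphi(b+1).
\end{equation*}
\end{lemma}

\begin{proof}
Fix $i \in [1,m]$ and let $I = \{ j \in [1,m] \colon 0 < |j-i| \leq b\}$.
Write $c(h_I,Z_i) = F(U,Z_i,V)$, where the blocks
$U = (Z_j)_{1 \leq j < i-b}$ and $V = (Z_j)_{i+b < j \leq m}$ may be
empty. The middle argument of $F$ serves both as the $i$th training
point and as the test point. By stability,
\begin{equation*}
|c(h_S,Z_i) - F(U,Z_i,V)| \leq 2b\sbeta,
\qquad
|c(h_S,\tl Z) - F(U,\tl Z,V)| \leq (2b+1)\sbeta.
\end{equation*}
By stationarity, $\tl Z$ is a copy of $Z_i$. Let $\tl V$ be a copy of
$V$ independent of $(\bZ,\tl Z)$. In the list
\begin{equation*}
\E[F(U,Z_i,V)], \quad \E[F(U,Z_i,\tl V)], \quad
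\E[F(U,\tl Z,\tl V)], \quad \E[F(U,\tl Z,V)],
\end{equation*}
consecutive terms differ by at most $M\varphi(b+1)$. This is
Lemma~\ref{lem:mix}, applied first to $(U,Z_i)$ and $V$, then to $U$ and
$Z_i$ with $\tl V$ fixed, and last to $U$ and $V$ with $\tl Z$ fixed.
Thus
\begin{equation*}
\bigl| \E[c(h_S,\tl Z)] - \E[c(h_S,Z_i)] \bigr|
\leq (4b+1)\sbeta + 3M\varphi(b+1),
\end{equation*}
and the lemma follows by averaging over $i$.
\end{proof}

\subsection{$\varphi$-mixing Generalization Bounds}

We use the Azuma--Hoeffding inequality in its usual form with
predictable ranges \citep[see, e.g.,][Theorem~4.1]{krag}.

\begin{theorem}[\citealp{hoeffding,azuma}]
\label{th:azuma}
Let $W_0, \ldots, W_m$ be a martingale for a filtration $(\cF_i)$ and
let $w>0$. Suppose that each $W_i$, $i \geq 1$, is almost surely within
$w/2$ of an $\cF_{i-1}$-measurable variable. Then, for all $\e > 0$,
\begin{equation*}
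\Pr[|W_m - W_0| \geq \e] \leq 2\exp\bigl(-2\e^2/(m w^2)\bigr).
\end{equation*}
\end{theorem}

\begin{theorem}[Stability Bound for $\varphi$-mixing Sequences]
\label{th:main}
Let a $\sbeta$-stable algorithm with cost $0 \leq c \leq M$ be trained
on $m$ consecutive points of a stationary $\varphi$-mixing sequence.
Then, for every $d \in \{1, 2, \ldots, \infty\}$, every integer
$b \geq 0$ and every $\e > 0$,
\begin{multline*}
\Pr\Bigl[ |R_d(h_S) - \h R(h_S)| >
\e + (4b+1)\sbeta + 3M\varphi(b+1) + M\varphi(d) \Bigr] \\
\leq 2\exp\left( \frac{-2\e^2}{m \Delta_m^2 (4\sbeta + M/m)^2} \right).
\end{multline*}
\end{theorem}

\begin{proof}
By \eqref{eq:test} and Lemma~\ref{lem:mean}, the event implies
$|\Phi - \E[\Phi]| > \e$ almost surely. By Lemma~\ref{lem:step},
Theorem~\ref{th:azuma} applies to $W_i = \E[\Phi \mid \cF_i]$ with
$w = L\Delta_m$.
\end{proof}

The original bound follows by weakening the constants.

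\begin{corollary}[General Non-i.i.d.\ Stability Bound of \citealp{mr}]
\label{cor:mr}
Under the same assumptions, let $b \in [0,m]$ and $\e > 0$. If the test
point is independent of the sample, or more generally if $d \geq b$,
then
\begin{multline}
\label{eq:mr}
\Pr\Bigl[ |R_d(h_S) - \h R(h_S)| >
\e + (6b+1)\sbeta + 6M\varphi(b) \Bigr] \\
\leq 2\exp\left(
\frac{-2\e^2 \bigl(1 + 2\sum_{i=1}^m \varphi(i)\bigr)^{-2}}
{m \bigl(2(b+1)\sbeta + 2M\varphi(b) + M/m\bigr)^2} \right).
\end{multline}
If $d < b$, the same holds with $M\varphi(d)$ added to the threshold.
\end{corollary}

\begin{proof}
For $b \geq 1$ this follows from Theorem~\ref{th:main}, because
$4\sbeta \leq 2(b+1)\sbeta$ and $\varphi$ is non-increasing.

The endpoint $b=0$ involves $\varphi(0)$, which \citet{mr} use only for
i.i.d.\ sequences, with $\varphi \equiv 0$.\footnote{One could instead
define $\varphi(0)$ by~\eqref{eq:phi}. If $\bZ$ is not i.i.d., some
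$A \in \sigma_0^0$ has $0 < \Pr[A] \leq 1/2$, and taking $B = A$ gives
$\varphi(0) \geq 1/2$. The threshold in~\eqref{eq:mr} then exceeds $M$
and there is nothing to prove.} This is the classical case. We have
$R_d = \tl R$, and $|\E[\Phi]| \leq \sbeta$ by Lemma~\ref{lem:mean}.
Replacing one point changes $\Phi$ by at most $w = 2\sbeta + M/m$. For
such a function of independent variables, the inequality of
\citet{mcdiarmid} states that
$\Pr[|\Phi - \E[\Phi]| \geq \e] \leq 2\exp(-2\e^2/(mw^2))$, which
gives~\eqref{eq:mr}.
\end{proof}

\subsection{Applications}

Since $b$ does not appear in the exponent of Theorem~\ref{th:main}, it
can be chosen with only the threshold in mind.

\begin{corollary}[Algebraically Mixing Sequences]
\label{cor:alg}
Assume in addition that $\sbeta>0$ and that
$\varphi(k) \leq \varphi_0 k^{-r}$ for all $k \geq 1$, where
$\varphi_0>0$ and $r > 1$. Let
$\theta = \varphi_0 \bigl(\sbeta/(r\varphi_0 M)\bigr)^{r/(r+1)}$. Then,
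for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation*}
|R_d(h_S) - \h R(h_S)| \leq M\varphi(d) + \sbeta + (4r+3)M\theta
+ \Bigl(1 + \frac{2\varphi_0 r}{r-1}\Bigr) (4m\sbeta + M)
\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation*}
\end{corollary}

\begin{proof}
Let $x = (r\varphi_0 M/\sbeta)^{1/(r+1)}$ and $b = \lfloor x \rfloor$.
Then $b\sbeta \leq x\sbeta = rM\theta$ and
$\varphi(b+1) \leq \varphi_0 x^{-r} = \theta$. Apply
Theorem~\ref{th:main} and $\sum_{k \geq 1} k^{-r} \leq r/(r-1)$.
\end{proof}

The kernel and relative entropy regularization algorithms analyzed by
\citet{be} have $\sbeta = O(1/m)$ when the regularization parameter is
fixed. Then $\theta = o(m^{-1/2})$, and the bound is
$M\varphi(d) + O(\sqrt{\log(2/\delta)/m})$ for every $r > 1$. The
deviation term obtained by \citet{mr} in this setting is of the larger
order $m^{-1/2 + 1/(r+1)}$.

\subsection{Discussion}

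We first show that the term $M\varphi(d)$ cannot be omitted, or even
multiplied by a constant smaller than one.

\begin{proposition}
\label{prop:example}
There are a stationary sequence with $\varphi(k) = 2^{-k-1}$ and a
$0$-stable algorithm with $M = 1$ such that, for every fixed finite $d$,
\begin{equation*}
|R_d(h_S) - \h R(h_S)| \to M\varphi(d)
\quad \text{in probability as } m \to \infty.
\end{equation*}
In particular, \eqref{eq:mr} fails for $b = m$, $\e = \varphi(d)/2$ and
all large $m$.
\end{proposition}

\begin{proof}
Let $X$ be a single point, and let the labels $Z_t \in \{0,1\}$ form the
stationary Markov chain that changes state with probability $1/4$. Given
$\sigma_{-\infty}^n$, the variable $Z_{n+k}$ equals $Z_n$ with
probability $1/2 + 2^{-k-1}$. By the Markov property,
$\varphi(k) = 2^{-k-1}$, so $\Delta_m \leq 2$. Let the algorithm always
return the zero hypothesis, with the squared cost, so that
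$c(h_S,z) = z$. Then $|R_d(h_S) - 1/2| = \varphi(d)$ for every sample,
while $\h R(h_S) \to 1/2$ by the ergodic theorem. For the stated $b$ and
$\e$, the left side of~\eqref{eq:mr} therefore tends to $1$. The right
side tends to $0$, since $m(2^{-m} + 1/m)^2 \to 0$.
\end{proof}

The discrepancy arises in Section~3.1 of \citet{mr}. There, the
dependent and independent errors are compared in expectation over $S$,
and the comparison is then applied to individual samples. For
$b \geq 1$, inequality~\eqref{eq:mr} does hold for the very next test
point if one conditions only on $U = (Z_1, \ldots, Z_{m-b})$. Indeed,
overwriting the last $b$ points and applying Lemma~\ref{lem:mix} gives
\begin{equation*}
\bigl| \E[c(h_S,Z_{m+1}) \mid U] - \tl R(h_S) \bigr|
\leq 2b\sbeta + M\varphi(b+1),
\end{equation*}
which can be used in place of~\eqref{eq:test}.

Finally, Equation~\eqref{eq:telescope} also proves the concentration
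inequality that it replaces. Let $f$ be $l$-Lipschitz for the Hamming
metric, and let $f_I$ be the infimum of $f$ over the coordinates in $I$.
Then $f_I$ depends only on the other coordinates, and
$0 \leq f_I - f_{I \cup \{j\}} \leq l$. On a countable space, the proof
of Lemma~\ref{lem:step} thus applies with $f_I$ in place of $\Phi_I$,
with $L = l$, and with the midpoint $l/2$ in place of $-M/(2m)$. It
yields
\begin{equation*}
\Pr\bigl[|f(S) - \E[f(S)]| \geq \e\bigr]
\leq 2\exp\bigl(-2\e^2/(m l^2 \Delta_m^2)\bigr),
\end{equation*}
which is the inequality of \citet{kr} in the form used by \citet{mr}.
The same holds for a Borel function on a standard Borel space. The
infima are then universally measurable \citep[Chapter~7]{bs}, so each
term of~\eqref{eq:telescope} agrees almost surely with a Borel function
of the same coordinates that obeys the same bounds. On such spaces,
taking $f = \Phi$ improves $4\sbeta$ to $2\sbeta$ in the exponent of
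Theorem~\ref{th:main}. None of the earlier results depends on this
remark.

\section{Conclusion}

The stability bound for stationary $\varphi$-mixing sequences follows
from the Azuma--Hoeffding inequality and one operation, overwriting
training points. Overwriting the neighbors of a point bounds the mean of
the generalization gap, and overwriting its successors one by one bounds
the martingale steps. The resulting inequality has no block length in
its exponent, and it accounts for a dependent test point through the
single optimal term $M\varphi(d)$.

\end{document}
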